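# A SHORT PROOF OF SPARSE AND LOW-RANK RECOVERY BY WEIGHTED REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted $L_1$ and weighted nuclear norm penalties compress a trained network by penalizing its small parameters most heavily. The main theorem of *Weighted Regularization Method for Efficient Neural Network Compression* states that, for one hidden layer, they recover the zero pattern and the rank of a global minimum. We give a short, self-contained proof under weaker assumptions. A dimension count shows that the initial estimate is already a global minimum of the expected risk. One Lipschitz comparison, common to both penalties, then shows that regularization preserves its zeros and creates no others. The proof needs no Hessian, convexity, covering argument or Łojasiewicz inequality.

## 1 INTRODUCTION

A trained neural network usually has many more parameters than it needs. One way to remove them is to train again, penalizing each entry or singular value in inverse proportion to its trained size. Anonymous (n.d.), cited below as [WR], analyzes this method for one hidden layer. Its main result is Theorem 6.3: with high probability, the two penalties select exactly the zero entries and the zero singular values of the target.

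The proof in [WR] first locates the initial estimate with a Łojasiewicz inequality and a uniform generalization bound. It then establishes uniform concentration of the Hessian and gradient, smoothness of the expected Hessian, local strong convexity, and error bounds. Selection is deduced from these, separately for each penalty.

Two features of the problem make this chain unnecessary. The labels are noiseless and the network is analytic, so the initial error is exactly zero once there are more samples than parameters. Also, the penalty on the redundant directions is steeper than the rest of the objective, so curvature plays no part in selection.

**Organizations.** Section 2 credits earlier work. Sections 3–5 recall the model, target and estimators. Section 6 states the results, with theorems numbered as in [WR], and Section 7 gives examples marking their limits. The entire proof of the main theorem is in Appendices A.1, A.2, A.4 and A.5.

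**Contributions.**

- We prove sparse and low-rank selection consistency by one argument that uses only textbook facts.
- We drop the monotonicity, higher-derivative and Gaussian moment conditions on the activation, and the lower bound on the quadratic coefficient.
- We supply two steps missing from [WR]: nonzero parameters must survive, and the matrix used for comparison must be feasible.
- As a by-product, we obtain a sharp error bound that corrects the rate printed in Theorem 6.2 of [WR].

## 2 RELATED WORK

**Selection by weighted penalties.** Weights built from an initial estimate appear in the adaptive lasso (Zou, 2006) and reweighted $L_1$ minimization (Candès et al., 2008). Bach (2008) and Chen et al. (2013) treat low-rank analogues in linear models. The closest argument to ours is Theorem 3.6 of Dinh & Ho (2020), on feature selection in analytic networks. It deletes a redundant group and compares the penalty saved with a Lipschitz bound on the loss. We take that idea from them. Their proof allows noise, relies on the Łojasiewicz inequality and a generalization bound, and does not concern rank.

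**Identification from finitely many samples.** Sontag (1996, Theorem 1) proved that $m+1$ generic inputs identify a given member of an analytic family with $m$ parameters. Amir et al. (2023) give a more general finite witness theorem. Our Theorem 6.1 is an instance of Sontag's result. We prove it in full by combining his dimension count with the order-of-vanishing argument of Mityagin (2020), which avoids the dimension theory of analytic sets.

**Exact penalties.** That a sufficiently steep penalty enforces a constraint exactly is classical (Clarke, 1983). Bi & Pan (2016) develop this principle for rank constraints. Inequality (7) below is a form of a known second-order estimate for low-rank matrices; see Wei et al. (2016). We prove it directly and use it to keep the comparison inside a ball that is not centered at the origin.

## 3 RESEARCH MODEL

Fix $d$ and $K$, and put $m=dK$. For $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$, let

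$$h(W;x)=\sum_{k=1}^K\phi(w_k^\top x).$$

The inputs $x_1,x_2,\dots$ are independent $\mathcal N(0,I_d)$ vectors, and $y_i=h(W^*;x_i)$ for a fixed $W^*$. The empirical and expected risks are

$$f_N(W)=\frac1{2N}\sum_{i=1}^N\big(h(W;x_i)-y_i\big)^2,\qquad f(W)=\frac12\,\mathbb E\big(h(W;x)-h(W^*;x)\big)^2 .$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\mathbb B(V,r)$ for the closed ball with center $V$ and radius $r$.

## 4 PROBLEM FORMULATION

Let $\mathcal H^*=\operatorname{argmin}f$, and let $\widehat W_N$ be any global minimizer of $f_N$. The target $W_{\mathcal H^*}$ is a point of $\mathcal H^*$ nearest to $\widehat W_N$. The sets to be recovered are

$$\mathcal A_{\mathcal H^*}=\{(s,t):W_{\mathcal H^*}(s,t)=0\},\qquad \mathcal B_{\mathcal H^*}=\{l:\sigma_l(W_{\mathcal H^*})=0\},$$

where singular values are listed in decreasing order.

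As in [WR], constants may depend on the target. Here they do so only through a lower bound on $\operatorname{gap}(W_{\mathcal H^*})$. The *gap* of a matrix is the smallest nonzero number among its absolute entries and singular values, with $\operatorname{gap}(0)=\infty$. Every matrix has a positive gap.

## 5 ALGORITHM DESIGN

We treat the two algorithms of [WR] together. Let $(a_j(W))_j$ denote

- the absolute entries $|W(s,t)|$ in the **sparse case**;
- the singular values $\sigma_l(W)$ in the **low-rank case**.

Given positive numbers $\lambda_N,\gamma_N,\epsilon_N,r_N$, minimize

$$J_N(W)=f_N(W)+\lambda_N\|W-\widehat W_N\|^2+\gamma_N\sum_j\frac{a_j(W)}{a_j(\widehat W_N)+\epsilon_N}\tag{1}$$

over $\mathbb B(\widehat W_N,r_N)$. Minimizers exist by compactness. Write $W_{N,1}$ for any minimizer in the sparse case and $W_{N,*}$ for any minimizer in the low-rank case, and put

$$\mathcal A_N=\{(s,t):W_{N,1}(s,t)=0\},\qquad \mathcal B_N=\{l:\sigma_l(W_{N,*})=0\}.$$

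**Remark 5.1.** Algorithms 1 and 2 of [WR], as specified in its Remarks 5.1 and 5.2, take $\epsilon_N=(\log N/\sqrt N)^{1/\nu}$ with $\nu>0$, and a radius $r_N=\widehat R\le\lambda_N/K^{7/2}$.

## 6 THE THEORETICAL RESULTS

**Assumption 6.1.** *The activation $\phi$ is real analytic on $\mathbb R$, and $|\phi'|\le b$ for some constant $b$.*

**Assumption 6.2.** *The sequence $\lambda_N$ is bounded, $\epsilon_N\to0$, $r_N\to0$, and $\liminf\gamma_N/\epsilon_N>0$.*

**Remark 6.1.** Both follow from the assumptions of [WR]. The first is part of its Assumption 6.1. Its Assumption 6.3 requires $\lambda_N\to0$ and $\gamma_N/\epsilon_N\to\infty$, which with Remark 5.1 gives the second for every $\nu>0$.

### 6.1 THEORETICAL RESULTS FOR THE TWO ESTIMATORS

#### 6.1.1 ERROR BOUNDS

**Theorem 6.1 (The initial estimate is exact).** *Let $\phi$ be real analytic. Almost surely, $\operatorname{argmin}f_N=\mathcal H^*$ for every $N>m$. In particular, $\widehat W_N=W_{\mathcal H^*}$.*

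**Proof.** The samples that admit a false interpolant form a set of too small a dimension. See Appendix A.2.

The next bound is not needed for selection.

**Theorem 6.2 (Error of the regularized estimates).** *If $\widehat W_N=W_{\mathcal H^*}$ has gap at least $\mu>0$, then $W_{N,1}$ and $W_{N,*}$ lie within distance $\min\{r_N,\ m\gamma_N/(\mu\lambda_N)\}$ of $W_{\mathcal H^*}$.*

**Proof.** Compare a minimizer with the center of the ball. See Appendix A.3.

**Remark 6.2.** This bound is at least as strong, up to constants, as displays (95) and (98) of [WR]. Those displays contain a factor $1/l_N$ with $0<l_N<\lambda_N$, which the statement of its Theorem 6.2 omits. Example 7.2 shows that the rate without this factor is false. We neither use nor assert the strong convexity also claimed in that theorem.

#### 6.1.2 SPARSE AND LOW-RANK RECOVERY

**Lemma 6.1 (Exact penalty on a ball).** *In either case of Section 5, suppose that $\operatorname{gap}(V)\ge\mu>0$ and $0<r\le\mu/(4m)$. Put*

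$$D(W)=\sum_{j:\,a_j(V)=0}a_j(W).\tag{2}$$

*Let $G$ be $L$-Lipschitz on $\mathbb B(V,r)$, and let $\beta>4L$. Then every minimizer $W$ of $G+\beta D$ over this ball satisfies*

$$\{j:a_j(W)=0\}=\{j:a_j(V)=0\}.$$

**Proof.** Delete the unwanted part of $W$, then move slightly toward $V$. See Appendix A.4.

**Theorem 6.3 (Sparse and low-rank selection consistency).** *Let Assumptions 6.1 and 6.2 hold, and let $\delta,\mu>0$. There is $N_1$ such that, with probability at least $1-\delta$,*

$$\mathcal A_N=\mathcal A_{\mathcal H^*}\quad\text{and}\quad\mathcal B_N=\mathcal B_{\mathcal H^*}$$

*simultaneously for all $N\ge N_1$ and all choices of minimizers with $\operatorname{gap}(W_{\mathcal H^*})\ge\mu$.*

**Proof.** Combine Theorem 6.1 with Lemma 6.1, taking $\beta=\gamma_N/\epsilon_N$. See Appendix A.5.

**Remark 6.3.** Taking $\mu\le\operatorname{gap}(W_{\mathcal H^*})$ gives Theorem 6.3 of [WR]. That paper treats $W_{\mathcal H^*}$ as a fixed ground truth. Its Remark 6.2 asserts convergence to this matrix, and its constants $C_3,C_4$ in (91) and (97) are independent of $N$ only if the gap stays bounded below.

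Our statement also lets the target vary with $N$ and with the sample. If it may vary arbitrarily, a gap bound cannot be omitted, as Example 7.1 shows. Even then, the bound is automatic unless two neurons cancel each other.

**Proposition 6.1 (The gap bound is automatic without cancellation).** *Let $\phi$ satisfy Assumption 6.1 and not be affine. Suppose that $\phi-\phi(0)$ is not odd, or that $w_j^*+w_k^*\ne0$ for all $j\ne k$. Then $\mathcal H^*$ is finite, so one $\mu>0$ serves for every possible target.*

**Proof.** Compare Taylor coefficients. See Appendix A.6.

Affine activations are already excluded by Assumption 6.2 of [WR], because its quantity $\beta_0-\alpha_0^2-\alpha_1^2$ vanishes for them.

## 7 EXAMPLES

**Settings.** In the first two examples, $d=K=2$, $\phi$ is the sigmoid, and

$$V_u=\begin{pmatrix}u&-u\\0&0\end{pmatrix},\qquad W^*=V_1 .$$

Since $\phi(z)+\phi(-z)=1$, every $V_u$ has zero empirical and expected risk. Take $\lambda_N=1/\log N$ and $\gamma_N=\lambda_N^3$, with $\epsilon_N$ and $r_N$ as in [WR]. Then $r_N\sim2^{-7/2}\lambda_N$, and the assumptions of [WR] hold. Throughout, $N$ is large.

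**Example 7.1 (A target whose gap vanishes).** Choose $\widehat W_N=W_{\mathcal H^*}=V_{\epsilon_N}$. The zero matrix is feasible, and every denominator in (1) is at most $3\epsilon_N$. Since $\sum_ja_j(W)\ge\|W\|$,

$$J_N(W)-J_N(0)\ge\Big(\frac{\gamma_N}{3\epsilon_N}-2\sqrt2\,\lambda_N\epsilon_N\Big)\|W\| .$$

Both estimates are therefore zero, although the target has two nonzero entries and rank one.

**Example 7.2 (The order $\gamma_N/\lambda_N$ is attained).** Choose $\widehat W_N=W_{\mathcal H^*}=V_1$ and put $u=\gamma_N/(8\lambda_N)$. The matrix $V_{1-u}$ is feasible, and for either penalty

$$J_N(V_{1-u})-J_N(V_1)\le2\lambda_Nu^2-\gamma_Nu/2=-\gamma_Nu/4 .$$

By (5) below, $J_N(W)-J_N(V_1)\ge-4\gamma_N\|W-V_1\|$. Every minimizer is thus at distance at least $u/16=\lambda_N^2/128$ from the target. The rate printed in Theorem 6.2 of [WR] would give $O(\lambda_N^3)$.

**Example 7.3 (Truncation can leave the ball).** For $0<\theta<1$, let

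$$V=\begin{pmatrix}1&\theta\\\theta&\theta^2\end{pmatrix},\qquad W=\begin{pmatrix}1&0\\0&\theta^2\end{pmatrix}.$$

Then $V$ has rank one and $\|W-V\|^2=2\theta^2$. The rank-one truncation of $W$ has squared distance $2\theta^2+\theta^4$ from $V$. So a constrained minimizer cannot simply be compared with its truncation, as is done in (116) of [WR]. This is why Lemma 6.1 takes a further step toward $V$.

## 8 CONCLUSION

Selection consistency for both weighted penalties follows from exact identification and one exact-penalty comparison. The comparison needs only a Lipschitz loss. Identification uses noiseless labels and a global empirical minimizer, both of which belong to the setting of [WR]. Noisy labels or inexact training would require a further argument.

## REFERENCES

Tal Amir, Steven J. Gortler, Ilai Avni, Ravina Ravina, and Nadav Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *Advances in Neural Information Processing Systems*, 2023.

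Anonymous [WR]. Weighted regularization method for efficient neural network compression. Manuscript under double-blind review, n.d.

Francis R. Bach. Consistency of trace norm minimization. *Journal of Machine Learning Research*, 2008.

Shujun Bi and Shaohua Pan. Error bounds for rank constrained optimization problems and applications. *arXiv:1603.07070*, 2016.

Emmanuel J. Candès, Michael B. Wakin, and Stephen P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 2008.

Kun Chen, Hongbo Dong, and Kung-Sik Chan. Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, 2013.

Frank H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

Vu Dinh and Lam Si Tung Ho. Consistent feature selection for analytic deep neural networks. In *Advances in Neural Information Processing Systems*, 2020.

Boris S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107:529–530, 2020.

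Eduardo D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Advances in Computational Mathematics*, 5:245–268, 1996.

Ke Wei, Jian-Feng Cai, Tony F. Chan, and Shingyu Leung. Guarantees of Riemannian optimization for low rank matrix recovery. *arXiv:1511.01562*, 2016.

## A APPENDIX

### A.1 PRELIMINARY

There are at most $m$ functions $a_j$, and each is 1-Lipschitz. For singular values this is Weyl's inequality $|\sigma_l(W)-\sigma_l(W')|\le\|W-W'\|$. Hence the function $D$ in (2) is nonnegative, $m$-Lipschitz, and zero at $V$.

With $V=\widehat W_N$, the objective splits as

$$J_N(W)=\underbrace{f_N(W)+\lambda_N\|W-V\|^2+\gamma_NP(W)}_{G_N(W)}+\frac{\gamma_N}{\epsilon_N}D(W),\tag{3}$$

where

$$P(W)=\sum_{j:\,a_j(V)>0}\frac{a_j(W)}{a_j(V)+\epsilon_N}.$$

If $\operatorname{gap}(V)\ge\mu$, then $P$ is $(m/\mu)$-Lipschitz. Also $f_N(V)=0$, because $f_N\ge0$ and $f_N(W^*)=0$.

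### A.2 THE PROOF OF THEOREM 6.1

Put $g(W,x)=h(W;x)-h(W^*;x)$. Since $g$ is continuous and the Gaussian density is positive, $W\in\mathcal H^*$ exactly when $g(W,\cdot)\equiv0$. Likewise, $W$ minimizes $f_N$ exactly when $g(W,x_i)=0$ for all $i\le N$. Fix $N>m$, and call $(x_1,\dots,x_N)$ *bad* if some $W\notin\mathcal H^*$ satisfies these $N$ equations. It suffices to show that the bad samples form a Lebesgue null set.

For such a $W$, the analytic function $g(W,\cdot)$ is not identically zero, so it vanishes to a finite order $k_i\ge1$ at $x_i$. Hence there are multi-indices $\alpha_i$, of order $k_i-1$, with

$$\partial_x^{\alpha_i}g(W,x_i)=0,\qquad\nabla_x\partial_x^{\alpha_i}g(W,x_i)\ne0\qquad(i=1,\dots,N).\tag{4}$$

For fixed $\alpha=(\alpha_1,\dots,\alpha_N)$, let $M_\alpha\subset\mathbb R^{m+Nd}$ be the set of all $(W,x_1,\dots,x_N)$ satisfying (4). The nonvanishing conditions are open. Where they hold, the $N$ equations have linearly independent gradients, because only the $i$-th equation involves $x_i$. By the implicit function theorem, $M_\alpha$ is empty or a smooth manifold of dimension

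$$m+Nd-N<Nd.$$

A smooth image in $\mathbb R^{Nd}$ of a manifold of smaller dimension is null. So the projection of $M_\alpha$ onto the sample coordinates is null. Countably many such projections cover all bad samples. ∎

### A.3 THE PROOF OF THEOREM 6.2

Both $f_N$ and $D$ are nonnegative and vanish at $V=\widehat W_N$. Thus (3) gives, for every $W$,

$$J_N(W)-J_N(V)\ge\lambda_N\|W-V\|^2-\frac{m\gamma_N}{\mu}\|W-V\| .\tag{5}$$

At a minimizer the left side is at most zero, so $\|W-V\|\le m\gamma_N/(\mu\lambda_N)$. Feasibility gives $\|W-V\|\le r_N$. ∎

### A.4 THE PROOF OF LEMMA 6.1

Let $W$ be a minimizer. If $a_j(V)>0$, then $a_j(W)\ge\mu-r>0$. It remains to show that $D(W)=0$.

**Step 1. Truncate.** Obtain $X$ from $W$ by setting to zero the entries, or the singular values in a singular value decomposition, whose indices satisfy $a_j(V)=0$. Put

$$T=W-X,\qquad t=\|T\|,\qquad E=X-V.$$

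Then

$$D(X)=0,\qquad t\le D(W)\le mr\le\mu/4.\tag{6}$$

We claim that

$$|\langle T,E\rangle|\le\frac t\mu\|E\|^2.\tag{7}$$

In the sparse case, $T$ and $E$ have disjoint supports, so the left side is zero. In the low-rank case, $T^\top X=0$ and $XT^\top=0$, so $T^\top E=-T^\top V$ and $ET^\top=-VT^\top$. The pseudoinverse $V^+$ satisfies $V=VV^+V$ and has operator norm at most $1/\mu$. By cyclicity of the trace,

$$-\langle T,E\rangle=\operatorname{tr}(T^\top VV^+V)=\operatorname{tr}(T^\top EV^+E).$$

Since $\|EV^+E\|\le\|E\|^2/\mu$, this proves (7).

**Step 2. Move toward the center.** Put $W'=X-(t/\mu)E$. Since $T+E=W-V$, inequality (7) and Cauchy–Schwarz give

$$(1-t/\mu)\|E\|^2\le\langle T+E,E\rangle\le r\|E\|.$$

Thus $\|W'-V\|=(1-t/\mu)\|E\|\le r$, so $W'$ is feasible. By (6) we also get $\|E\|\le2r$, and therefore $\|W'-X\|\le2rt/\mu\le t/(2m)$. It follows that

$$D(W')\le t/2,\qquad\|W'-W\|\le2t .$$

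**Step 3. Compare.** Since $W$ is a minimizer and $D(W)\ge t$,

$$0\le G(W')-G(W)+\beta\big(D(W')-D(W)\big)\le(2L-\beta/2)\,t .$$

As $\beta>4L$, this forces $t=0$. Hence $W=X$ and $D(W)=0$. ∎

### A.5 THE PROOF OF THEOREM 6.3

By the strong law of large numbers and Theorem 6.1, there is $N_0>m$ such that, with probability at least $1-\delta$, all $N\ge N_0$ satisfy

$$\frac1N\sum_{i=1}^N\|x_i\|^2\le2d,\qquad\operatorname{argmin}f_N=\mathcal H^*.$$

Work on this event, and let $V=\widehat W_N=W_{\mathcal H^*}$ have gap at least $\mu$.

Assumption 6.1 gives $\|\nabla_Wh(W;x)\|\le b\sqrt K\|x\|$. Since $h(V;x_i)=y_i$, every $W\in\mathbb B(V,r_N)$ satisfies $|h(W;x_i)-y_i|\le b\sqrt K\|x_i\|r_N$. Multiplying these bounds and averaging gives $\|\nabla f_N(W)\|\le2mb^2r_N$. So the function $G_N$ in (3) is Lipschitz on the ball with the deterministic constant

$$L_N=2(mb^2+\lambda_N)r_N+m\gamma_N/\mu .$$

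By Assumption 6.2,

$$\frac{L_N}{\gamma_N/\epsilon_N}=\frac{2(mb^2+\lambda_N)r_N}{\gamma_N/\epsilon_N}+\frac{m\epsilon_N}{\mu}\longrightarrow0 .$$

Choose $N_1\ge N_0$ so that $\gamma_N/\epsilon_N>4L_N$ and $r_N\le\mu/(4m)$ for all $N\ge N_1$. Lemma 6.1, applied to (3), gives $\mathcal A_N=\mathcal A_{\mathcal H^*}$ in the sparse case and $\mathcal B_N=\mathcal B_{\mathcal H^*}$ in the low-rank case. ∎

### A.6 THE PROOF OF PROPOSITION 6.1

Let $W\in\mathcal H^*$. We show that all its columns lie in the finite set $S=\{0,\pm w_1^*,\dots,\pm w_K^*\}$.

Put $\eta=-1$ if $\phi-\phi(0)$ is odd, and $\eta=1$ otherwise. The analytic function $\phi(z)+\eta\phi(-z)$ is not affine and has a bounded derivative, so it is not a polynomial. Hence $\phi^{(p)}(0)\ne0$ for infinitely many $p\ge1$ with $(-1)^p=\eta$. For these $p$, the coefficients of $z^p$ in $h(W;zx)=h(W^*;zx)$ give

$$\sum_k(w_k^\top x)^p=\sum_k(w_k^{*\top}x)^p.$$

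Choose $x$ so that $v\mapsto v^\top x$ is injective on $U=S\cup\{\pm w_1,\dots,\pm w_K\}$. Let $n(v)$ and $n^*(v)$ count the columns of $W$ and $W^*$ equal to $v$. Pairing $v$ with $-v$ gives

$$\sum_{v\in U:\ v^\top x>0}\big[n(v)+\eta n(-v)-n^*(v)-\eta n^*(-v)\big](v^\top x)^p=0 .$$

If some bracket were nonzero, the nonzero term with the largest $v^\top x$ would dominate as $p\to\infty$. Therefore

$$n(v)+\eta n(-v)=n^*(v)+\eta n^*(-v)\qquad(v\ne0).\tag{8}$$

If $\eta=1$, then (8) gives $n(v)=0$ for $v\notin S$.

If $\eta=-1$, then by hypothesis no two columns of $W^*$ sum to zero. So at least $K-1$ of its columns are nonzero, and (8) gives $n(v)\ge n^*(v)$ for each such column $v$. Thus at most one column of $W$ lies outside $S$. But by (8), a column $v\notin S$ would force a second one, namely $-v$. So there is none. ∎
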